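# On Normalized Cuts and Small-Set Expansion

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph clustering is usually posed as the search for $k$ clusters of small conductance. Spectral methods return exactly $k$ clusters, but only guarantee roughly the square root of the optimum. Semidefinite programming comes within a factor $O(\sqrt{\log n\log k})$ of the optimum, but gives up a constant fraction of the clusters. We remove this loss by (a) reducing the search for exactly $k$ disjoint clusters to small-set expansion at the price of a constant factor, and (b) showing that the optimal $k$-way normalized cut is, up to a constant factor, the sum of the first $k$ multiway expansion constants. For every $k$, this gives $O(\sqrt{\log n\log k})$-approximations for normalized cut, ratio cut and $k$-way expansion, and constant-factor approximations on planar and minor-free graphs. For sparsest $k$-partitioning we obtain exactly $k$ parts with one more factor of $\log k$.

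## 1 Introduction

Graph clustering is a basic task in unsupervised learning. It is used to segment images [23], to partition circuits [7], and to cluster general data through a similarity graph [16]. In most of these uses the number of clusters is fixed in advance.

Let $G$ be an undirected graph on a set $V$ of $n$ vertices, with nonnegative edge weights $w$ and positive vertex weights $\mu$. Write $w(S,T)$ for the weight of the edges between disjoint sets $S$ and $T$, and put $\partial S=w(S,V\setminus S)$. The *conductance* of a nonempty set is $\phi(S)=\partial S/\mu(S)$. A *$k$-packing* is a family of $k$ disjoint nonempty sets, and a *$k$-partition* is a $k$-packing that covers $V$. For $2\le k\le n$ we consider three standard objectives:

$$
\begin{aligned}
\mathrm{Ncut}_k&=\min_{k\text{-partitions}}\ \sum_i\phi(S_i) &&\text{(normalized cut)},\\
\rho_k&=\min_{k\text{-packings}}\ \max_i\phi(S_i) &&(k\text{-way expansion}),\\
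\hat\rho_k&=\min_{k\text{-partitions}}\ \max_i\phi(S_i) &&(\text{sparsest }k\text{-partitioning}).
\end{aligned}
$$

We also set $\rho_1=0$. The first objective is that of Shi and Malik [23] when $\mu$ is the degree, and it is the ratio cut when $\mu\equiv1$. It is NP-hard already for $k=2$. How well can these objectives be approximated by an algorithm that must return exactly $k$ clusters?

### 1.1 Prior work

Earlier guarantees come from three sources: spectral methods, convex relaxations, and reductions to trees.

**Spectral methods:** Let $\mu$ be the degree and $\lambda_k$ the $k$-th smallest eigenvalue of the normalized Laplacian. Lee, Oveis Gharan and Trevisan [12] proved $\lambda_k/2\le\rho_k\le O(k^2)\sqrt{\lambda_k}$. They and Louis et al. [15] obtained conductance $O(\sqrt{\lambda_k\log k})$ for a constant fraction of the $k$ sets, and Li [13] recently proved this bound for exactly $k$ sets. In terms of the optimum it reads $O(\sqrt{\rho_k\log k})$, so the implied approximation ratio is unbounded as $\rho_k\to0$. Sharper guarantees need some higher eigenvalue to be large [10, 18].

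**Convex relaxations:** For $k=2$, Arora, Rao and Vazirani [1] achieve the ratio $O(\sqrt{\log n})$. Bansal et al. [2] achieve $O(\sqrt{\log n\log k})$ for a single set of relative size about $1/k$. The closest work to ours is that of Louis and Makarychev [14], who find a partition into at least $\lfloor(1-\varepsilon)k\rfloor$ parts of conductance $O_\varepsilon(\sqrt{\log n\log k})\,\hat\rho_k$. The hidden constant grows as $\varepsilon\to0$, so this ratio is not available for exactly $k$ clusters.

**Reductions to trees:** One can approximate the cuts of $G$ by trees and cluster the trees [4, 8]. This keeps the number of clusters, but pays for the quality of the trees. The cost is $O(\log n)$ for a distribution over trees [19], which suits sums, and $O(\log^{3/2}n\log\log n)$ for a single tree [20], which also suits maxima.

### 1.2 Problem Statement and Contributions

These results leave two problems open.

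**Problem 1:** *Can $\rho_k$ and $\mathrm{Ncut}_k$ be approximated within $O(\sqrt{\log n\log k})$ with exactly $k$ clusters?*

The last few clusters may carry the whole cost. If $G$ has $k-1$ components, then returning them is a perfect answer with one cluster missing, yet it says nothing about the only cut that matters. Moreover, sets found early may slice through the clusters that are still to be found.

Even a good packing leaves some vertices unassigned. They are easy to absorb for a sum, but not for a maximum.

**Problem 2:** *Can $\hat\rho_k$ be approximated within $\sqrt{\log n}\cdot\mathrm{polylog}(k)$ with exactly $k$ parts?*

We answer both questions positively, with randomized polynomial-time algorithms.

**Exactly $k$ clusters:** Any $\alpha$-approximation for weighted small-set expansion yields an $O(\alpha)$-approximation for $\rho_k$ (Theorem 4.5). The ratio is $O(\sqrt{\log n\log k})$ in general and $O(1)$ on graphs that exclude a fixed minor. We assume nothing about eigenvalues or cluster sizes.

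**Normalized cuts:** We show that $\mathrm{Ncut}_k=\Theta(\rho_1+\dots+\rho_k)$ on every graph (Corollary 2.4). The proof is constructive and gives the same ratios for $\mathrm{Ncut}_k$. It also gives one packing that is near-optimal for all monotone symmetric norms at once (Theorem 4.6).

**Sparsest $k$-partitioning:** We approximate $\hat\rho_k$ within $O(\sqrt{\log n}\,\log^{3/2}k)$ in general, and within $O(\log k)$ on graphs that exclude a fixed minor (Theorem 4.8).

**Well-connected clusters:** When $\rho_{k+1}/\rho_k$ is at least a constant multiple of $\alpha$, our clusters also have inner conductance $\Omega(\rho_{k+1})$ (Corollary 4.9).

The proofs are in the appendix.

## 2 Tight Sets and Multiway Expansion

For $S\subseteq U\subseteq V$ write $\partial_US=w(S,U\setminus S)$ and $\phi_U(S)=\partial_US/\mu(S)$. Induced subgraphs always keep the original vertex weights. All input weights are rational.

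**Definition 2.1.** For $t\ge0$, a set $A$ is *$t$-tight* if
$$w(T,V\setminus A)\le\partial_AT+t\mu(T)\qquad\text{for all }T\subseteq A.$$
For $X\subseteq V$, $\mathrm{core}_t(X)$ is the largest minimizer of $g_t(C)=\partial C-t\mu(C)$ over $C\subseteq X$.

The function $g_t$ is submodular, so its largest minimizer contains all the others. One minimum cut computation finds it. Such cuts are familiar from flow-based cluster improvement [11] and expander trimming [21]. We write $\mathrm{core}^U_t$ and "tight in $U$" for the same notions in the induced graph $G[U]$.

**Lemma 2.2.** Let $C=\mathrm{core}_t(X)$, and let $A$ be $t$-tight.

- (a) $C$ is $t$-tight, and $t\mu(Y\cap C)\ge t\mu(Y)-\partial Y$ for all $Y\subseteq X$. If some nonempty $Y\subseteq X$ has $\partial Y\le t\mu(Y)$, then $C\neq\emptyset$.
- (b) $\partial T\le2\partial_AT+t\mu(T)$ for all $T\subseteq A$. In particular, $\partial A\le t\mu(A)$.
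- (c) $\partial(Y\setminus A)\le\partial Y+t\mu(Y\cap A)$ for all $Y\subseteq V$.

The same holds when $\mu$ is replaced by any nonnegative vertex weights.

By part (b), we may approximate a cut inside a tight set while ignoring the boundary of that set. Successive approximation errors therefore add instead of multiplying.

**Packings and partitions.** The values $\rho_k$ and $\hat\rho_k$ can be far apart (compare [17, Example 1.10]). Take a star with $k$ leaves and unit weights. The leaves show that $\rho_k\le1$. In any $k$-partition, the part containing the center has at most two vertices, so $\hat\rho_k\ge(k-1)/2$. Problem 2 thus needs more than a good packing.

**Sums and maxima.** In contrast, sums can be controlled through packings alone.

**Theorem 2.3 (Combining packings).** Let $0=b_1\le\dots\le b_k$. Suppose that for each $j\le k$ we are given a $j$-packing with conductances at most $b_j$. Then we can compute in polynomial time a $k$-packing $S_1,\dots,S_k$ such that, for every monotone symmetric norm,
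$$\|(\phi(S_1),\dots,\phi(S_k))\|\le48\,\|(b_1,\dots,b_k)\|.$$

**Corollary 2.4.** For every graph and every $k$,
$$\sum_{j\le k}\rho_j\ \le\ \mathrm{Ncut}_k\ \le\ 96\sum_{j\le k}\rho_j.$$

Problem 1 now reduces to approximating $\rho_k$.

## 3 Provable approximation with exactly $k$ clusters

Apart from minimum cuts, we need one subroutine.

**Definition 3.1.** For $\alpha\ge1$, an *$\alpha$-oracle* takes a set $U\subseteq V$ and nonnegative weights $\eta,y$ on $U$ with $y(U)\le32k$. Call $X\subseteq U$ feasible if $\eta(X)>0$ and $y(X)\le1$. If no set is feasible, the oracle returns nothing. Otherwise it returns $S\subseteq U$ with $\eta(S)>0$, $y(S)\le3/2$ and
$$\frac{\partial_US}{\eta(S)}\le\alpha\min_{X\text{ feasible}}\frac{\partial_UX}{\eta(X)}.$$

**Theorem 3.2 (Bansal et al. [2]).** There is a randomized polynomial-time $\alpha$-oracle with $\alpha=O(\sqrt{\log n\log k})$. If $G$ has no $K_h$ minor, there is one with $\alpha=O(h^2)$.

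By repetition, we may assume that all of our polynomially many oracle calls succeed.

Suppose that $O_1,\dots,O_k$ is an unknown packing with conductances at most $\theta$. Our approach has three steps.

First, we repeatedly remove a tight set, called a *block*, that is nearly as light as any sparse set that remains. By Lemma 2.2(c), the remainder of $O_i$ stays sparse until a constant fraction of $O_i$ is gone. So a constant fraction of *every* $O_i$ ends up in blocks that are not much heavier than $O_i$.

Second, a block may meet many of the $O_i$, but it is too light to account for many of them. A rounding argument then assigns every $O_i$ to a block in which its trace is sparse, with at most $M=432$ clusters per block. This assignment is used only in the analysis.

Third, we split each block into as many sparse pieces as we can, up to $M$. A method whose ratio is polynomial in the number of pieces is good enough here, because that number is constant. The pieces are at least as numerous as the clusters.

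---

**Algorithm 1: ExactPack**

**Input:** $G$, $k$, and a guess $\theta>0$. **Output:** a packing.

1. Set $t=8\alpha\theta$, $R=V$ and $\mathcal A=\emptyset$.
2. While $U=\mathrm{core}_{t/2}(R)$ is nonempty:
   - Run SmallSet$(U,2\theta)$. If it returns a $2k$-packing, output it and *exit early*.
   - Otherwise it returns a set $S$. Add the block $A=\mathrm{core}_t(S)$ to $\mathcal A$, and remove $A$ from $R$.
3. Output all pieces returned by Split$(A,24\theta)$ for $A\in\mathcal A$.

---

**Algorithm 2: SmallSet$(U,\psi)$**

1. Set $y\equiv0$.
2. For $j=1,\dots,4k$:
   - Call the oracle on $(U,\mu,y)$. If it does not return a set $S'$ with $\phi_U(S')\le\alpha\psi$, return the set of least $\mu$-weight among $S_1,\dots,S_{j-1}$.
   - Set $S_j=\mathrm{core}^U_{\alpha\psi}(S')$. For each $u\in S_j$, overwrite $y(u)$ with $8\mu(u)/\mu(S_j)$.
3. Let $S_j^*=S_j\setminus\bigcup_{l>j}S_l$. Return $2k$ sets $S_j^*$ that satisfy $\mu(S_j^*)\ge\mu(S_j)/2$.

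---

**Algorithm 3: Split$(A,\psi)$**

1. Set $\mathcal B=\{A\}$ and $s_j=12j\alpha\psi$.
2. For $j=1,\dots,M-1$, perform the first of these moves that applies, and leave the loop if neither does:
   - If $\mathrm{core}^A_{s_j}(A\setminus\bigcup\mathcal B)$ is nonempty, add it to $\mathcal B$.
   - If for some $B\in\mathcal B$ the oracle on $(B,\mu,2\mu/\mu(B))$ returns $S$ with $\phi_B(S)\le2\alpha\psi$, replace $B$ by $\mathrm{core}^A_{s_j}(S)$ and $\mathrm{core}^A_{s_j}(B\setminus S)$.
3. Add the uncovered vertices of $A$ to the heaviest member of $\mathcal B$, and return $\mathcal B$.

---

**Remark 3.3.** A cluster may be far lighter than $\mu(V)/k$. Searching for it directly would replace $\log k$ in the ratio by $\log(\mu(V)/\mu(O_i))$. SmallSet avoids this by normalizing each set it finds to have the same $y$-weight. The oracle then only has to stay away from $O(k)$ earlier sets, whatever their sizes.

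## 4 Analysis

We analyze the steps of ExactPack in order.

**Finding a light set.** SmallSet either finds more clusters than we need, or finds a sparse set of nearly minimum weight.

**Lemma 4.1.** For nonempty $U$, SmallSet$(U,\psi)$ returns one of the following:

- a $2k$-packing in $U$ whose sets have $\phi_U\le3\alpha\psi$;
- a nonempty $S\subseteq U$ with $\phi_U(S)\le\alpha\psi$, such that $\mu(S)\le8\mu(X)$ for every nonempty $X\subseteq U$ with $\phi_U(X)\le\psi$.

**Covering by blocks.** The next lemma applies to every sparse set simultaneously.

**Lemma 4.2.** The loop of ExactPack has at most $n$ iterations. An early exit gives $2k$ sets of conductance at most $16\alpha\theta$. Otherwise the blocks are disjoint and $t$-tight, and every nonempty $O$ with $\phi(O)\le\theta$ satisfies
$$\sum_{A\in\mathcal A:\ \mu(A)\le8\mu(O)}\mu(O\cap A)\ \ge\ \frac{\mu(O)}{12}.$$

**Assigning clusters to blocks.** We now localize the problem without losing any cluster.

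**Lemma 4.3.** Let $O_1,\dots,O_k$ be a packing with conductances at most $\theta$, and suppose there is no early exit. Then there are families $\mathcal A_1,\dots,\mathcal A_k\subseteq\mathcal A$ such that:

- (i) for $A\in\mathcal A_i$, the set $O_i\cap A$ is nonempty and $\phi_A(O_i\cap A)\le24\theta$;
- (ii) $\sum_{A\in\mathcal A_i}\mu(A)\ge\mu(O_i)/48$, so in particular $\mathcal A_i\neq\emptyset$;
- (iii) each block belongs to at most $M$ of the families.

**Splitting the blocks.**

**Lemma 4.4.** Split$(A,\psi)$ returns a partition of $A$ into at most $M$ pieces, each with $\phi_A\le12M^2\alpha\psi$. If $A$ contains $q\le M$ disjoint nonempty sets with $\phi_A\le\psi$, then there are at least $q$ pieces.

**Approximation of $\rho_k$ and $\mathrm{Ncut}_k$.** Together with Theorem 2.3, these lemmas solve Problem 1.

**Theorem 4.5.** Given an $\alpha$-oracle, we can compute in polynomial time a $k$-packing with $\max_i\phi(S_i)\le O(\alpha)\,\rho_k$.

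**Theorem 4.6.** Given an $\alpha$-oracle, we can compute in polynomial time a $k$-partition with
$$\sum_i\phi(P_i)\le O(\alpha)\,\mathrm{Ncut}_k.$$
We can also compute one $k$-packing such that $\|(\phi(S_i))_i\|\le O(\alpha)\|(\phi(O_i))_i\|$ for every $k$-packing $O_1,\dots,O_k$ and every monotone symmetric norm.

**Distributing the remaining vertices.** For Problem 2, the set $R$ left by ExactPack must be shared among the clusters. Lemma 4.3(ii) will show that the clusters are heavy enough to absorb it. The next lemma carries out the sharing. Its partitions may have empty parts.

**Lemma 4.7.** Suppose we are given $R\subseteq V$ and budgets $\beta_1,\dots,\beta_k>0$. Suppose $R$ has an unknown partition $Y_1,\dots,Y_k$ with $\partial Y_j\le\beta_j$ and $\partial_RY_j\le\beta_j/\alpha$. Given an $\alpha$-oracle, we can find in randomized polynomial time a partition $R_1,\dots,R_k$ of $R$ with $\partial R_j\le O(\log k)\beta_j$.

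**Theorem 4.8.** Given an $\alpha$-oracle, we can compute in randomized polynomial time a $k$-partition with $\max_i\phi(P_i)\le O(\alpha\log k)\,\hat\rho_k$.

**Inner conductance.** Oveis Gharan and Trevisan [17] showed that a gap between $\rho_k$ and $\rho_{k+1}$ implies the existence of $k$ well-connected clusters. Their algorithm loses powers of $k$ and of the eigenvalues. Their argument, combined with Theorem 4.5, avoids both losses for packings.

**Corollary 4.9.** Let $k<n$. Given an $\alpha$-oracle, we can compute in polynomial time a number $b=O(\alpha)\rho_k$ and a $k$-packing with conductances at most $b$, with the following property. If $\rho_{k+1}\ge2b$, then every bipartition $(T,T')$ of any of its sets satisfies
$$w(T,T')\ge\tfrac14\,\rho_{k+1}\min\{\mu(T),\mu(T')\}.$$

**Remark 4.10.** The constants are universal but large, and we have not optimized them. The extra $\log k$ in Theorem 4.8 comes only from Lemma 4.7. We do not know whether it is necessary.

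## 5 Conclusions

We studied conductance-based clustering when the number of clusters cannot be relaxed. For $k$-way expansion and normalized cut, insisting on exactly $k$ clusters costs only a constant factor over finding one small sparse set. For sparsest $k$-partitioning it costs at most a further $O(\log k)$. The reductions treat weighted small-set expansion as a black box, so any better algorithm for it improves all three guarantees.

# Appendix

## A Tight sets and multiway expansion

**Proof of Lemma 2.2.** (a) For $T\subseteq C$,
$$0\ge g_t(C)-g_t(C\setminus T)=w(T,V\setminus C)-\partial_CT-t\mu(T),$$
so $C$ is $t$-tight. For $Y\subseteq X$, submodularity and the optimality of $C$ give
$$-t\mu(Y\cap C)\le g_t(Y\cap C)\le g_t(Y)+g_t(C)-g_t(Y\cup C)\le g_t(Y).$$
This is the stated inequality. If $C$ were empty, the minimum would be $0$. A nonempty $Y$ with $g_t(Y)\le0$ would then be a larger minimizer.

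(b) We have $\partial T=\partial_AT+w(T,V\setminus A)$. Now apply the definition of tightness.

(c) Let $T=Y\cap A$. Since $A\setminus T\subseteq V\setminus Y$,
$$
\begin{aligned}
\partial(Y\setminus A)&=\partial Y-w(T,V\setminus Y)+w(T,Y\setminus A)\\
&\le\partial Y-\partial_AT+w(T,V\setminus A)\le\partial Y+t\mu(T).\qquad\square
\end{aligned}
$$

We use two consequences repeatedly. If $R$ is the complement of a union of $t$-tight sets, then removing these sets one at a time with part (c) gives
$$\partial(Y\cap R)\le\partial Y+t\mu(Y\setminus R).\tag{1}$$
For any family $\mathcal A$ of disjoint sets,
$$\sum_{A\in\mathcal A}\partial_A(Y\cap A)\le\partial Y,\tag{2}$$
because the terms count disjoint sets of edges leaving $Y$.

We also use the standard way of completing a packing (see [4, 12]).

**Fact A.1.** If $S_1$ is the heaviest set of a packing $S_1,\dots,S_q$, then $P=V\setminus(S_2\cup\dots\cup S_q)$ satisfies $\phi(P)\le\sum_{i\ge2}\phi(S_i)$.

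Indeed, $\partial P\le\sum_{i\ge2}\partial S_i$, and $\mu(P)\ge\mu(S_i)$ for every $i$.

**Proof of Theorem 2.3.** We use geometric thresholds, as is common in incremental clustering [5]. Assume $b_k>0$, since otherwise the given $k$-packing works. Let $\tau_0=0$, let $\tau_1$ be the least positive $b_j$, and put $\tau_{\ell+1}=4\tau_\ell$ for $\ell\ge1$. Let $k_\ell=\max\{j:b_j\le\tau_\ell\}$.

In phase $\ell$ we build a $k_\ell$-packing $\mathcal S_\ell$ of $6\tau_\ell$-tight sets. We take $\mathcal S_0$ to be the given $k_0$-packing. Its sets have no boundary, so they are $0$-tight.

For $\ell\ge1$, let $R=V\setminus\bigcup\mathcal S_{\ell-1}$. Call $R$ and the members of $\mathcal S_{\ell-1}$ *cells*. For each set $B$ of the given $k_\ell$-packing, Lemma 2.2(b), (1) and (2) give
$$\sum_{\text{cells }Q}\partial(B\cap Q)\le3\partial B+12\tau_{\ell-1}\mu(B)\le6\tau_\ell\,\mu(B).$$
Hence some nonempty $B\cap Q$ has conductance at most $6\tau_\ell$. Choose one such intersection for each $B$, and call $\mathrm{core}_{6\tau_\ell}(B\cap Q)$ a *candidate*. This gives $k_\ell$ disjoint, nonempty, $6\tau_\ell$-tight candidates.

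Let $m_Q$ be the number of candidates in cell $Q$. Then
$$m_R+\sum_{Q\in\mathcal S_{\ell-1}}(m_Q-1)_+\ge k_\ell-k_{\ell-1}.$$
Choose nonnegative integers $d_R\le m_R$ and $d_Q\le(m_Q-1)_+$ whose sum is $k_\ell-k_{\ell-1}$. Add $d_R$ candidates from $R$. Replace each $Q\in\mathcal S_{\ell-1}$ that has $d_Q\ge1$ by $d_Q+1$ of its candidates, and keep the other members. The result $\mathcal S_\ell$ has $k_\ell$ sets, of which at most $2(k_\ell-k_{\ell-1})$ are new.

Every $j\in(k_{\ell-1},k_\ell]$ has $b_j\ge\tau_\ell/4$. So we can charge each new set $S$ to such an index with $\phi(S)\le24b_j$, using each index at most twice. The sets of $\mathcal S_0$ are charged to $1,\dots,k_0$.

After polynomially many phases, $k_\ell=k$. The final conductance vector is a sum of two nonnegative vectors, each dominated by a permutation of $24(b_1,\dots,b_k)$. The triangle inequality finishes the proof. $\square$

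**Proof of Corollary 2.4.** Sort any $k$-packing so that $\phi(O_1)\le\dots\le\phi(O_k)$. Its first $j$ sets form a $j$-packing, so
$$\phi(O_j)\ge\rho_j\qquad(j\le k).\tag{3}$$
This gives the lower bound. For the upper bound, apply Theorem 2.3 with $b_j=\rho_j$ and the $\ell_1$ norm. Completing the packing by Fact A.1 at most doubles the sum. $\square$

## B The oracle

Both parts of Theorem 3.2 are due to Bansal et al. [2]. We explain how they fit Definition 3.1.

**General graphs.** Their theorem on weighted small-set expansion is as follows. Fix $\varepsilon>0$. The input is an edge-weighted graph, probability measures $\nu$ and $\eta$ on its vertices, and $\delta\in(0,1/2]$. A randomized polynomial-time algorithm finds $S$ with $\eta(S)>0$, $\nu(S)\le(1+\varepsilon)\delta$ and
$$\frac{\partial S}{\eta(S)}\le O_\varepsilon\Big(\sqrt{\log n\log(1/\delta)}\Big)\min\Big\{\frac{\partial X}{\eta(X)}:\eta(X)>0,\ \nu(X)\le\delta\Big\}.$$
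Add to $G[U]$ an isolated vertex with $\eta=0$ and $y=2$. Then apply this theorem with $\varepsilon=1/2$, $\delta=1/(y(U)+2)$, $\nu=\delta y$, and $\eta$ normalized.

**Minor-free graphs.** We recall the argument for completeness. Over $x\ge0$ and pseudometrics $z$ on $U$, minimize $\sum_{uv}w(u,v)z(u,v)$ subject to
$$\sum_u\eta(u)x(u)=1,\qquad|x(u)-x(v)|\le z(u,v),\qquad\sum_vy(v)\big(x(u)-z(u,v)\big)_+\le x(u).$$
This can be written as a linear program. Its value $\gamma$ is at most $\partial_UX/\eta(X)$ for every feasible $X$, as shown by $x=\mathbf 1_X/\eta(X)$ and $z(u,v)=|x(u)-x(v)|$.

Give the edges lengths $z$. By [6, 9], for any $\Delta>0$ we can sample a partition of $U$ into cells of shortest-path diameter at most $\Delta$ that separates each edge $uv$ with probability at most $\Lambda z(u,v)/\Delta$, where $\Lambda=O(h^2)$. For $r>0$, take $\Delta=r/3$ and intersect the cells with $L_r=\{u:x(u)/2<r\le x(u)\}$. If $u$ and $v$ lie in a resulting set $S$, then $x(u)-z(u,v)\ge2x(u)/3$. The last constraint therefore gives $y(S)\le3/2$.

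The expected total boundary of the resulting sets in $G[U]$ is at most
$$F(r)=\sum_{u\in L_r}\sum_{v\in U}w(u,v)\Big(\mathbf 1[v\notin L_r]+\frac{3\Lambda z(u,v)}r\Big).$$
We have $\int_0^\infty F(r)\,dr\le2(1+3\Lambda)\gamma$ and $\int_0^\infty\eta(L_r)\,dr=1/2$. So some $r$ has $\eta(L_r)>0$ and $F(r)\le4(1+3\Lambda)\gamma\,\eta(L_r)$. Raising $r$ to the next value of the form $x(u)$ or $x(u)/2$ preserves this, so it suffices to try these values. By Markov's inequality, with probability at least $1/2$ some resulting set has $\eta(S)>0$ and $\partial_US/\eta(S)\le8(1+3\Lambda)\gamma$. $\square$

## C Correctness of ExactPack

**Proof of Lemma 4.1.** Each $S_j$ is nonempty and $\alpha\psi$-tight in $U$, by Lemma 2.2(a). Each round adds at most $8$ to $y(U)$, so all oracle calls are valid. The first round succeeds, because $U$ is feasible and $\phi_U(U)=0$.

Suppose a later round fails, and let $S$ be the returned set. Then every nonempty $X$ with $\phi_U(X)\le\psi$ is infeasible. Since $S$ is the lightest set so far, $y(u)\le8\mu(u)/\mu(S)$ for all $u$. Hence
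$$1<y(X)\le8\mu(X)/\mu(S),$$
which is the second outcome.

Suppose instead that all $4k$ rounds succeed. In round $j$, the value $y(S_j)$ changes from at most $3/2$ to $8$, so $y(U)$ grows by at least $6$. At the end, $y(U)=8\sum_jf_j$, where $f_j=\mu(S_j^*)/\mu(S_j)$. Thus $\sum_j(1-f_j)\le k$, and at least $2k$ indices have $f_j\ge1/2$. The sets $S_j^*$ are disjoint. For these indices, (1) applied in $G[U]$ gives
$$\partial_US_j^*\le\alpha\psi\,\mu(S_j)+\alpha\psi\,\mu(S_j\setminus S_j^*)\le3\alpha\psi\,\mu(S_j^*).\qquad\square$$

**Proof of Lemma 4.2.** The set $U$ is $4\alpha\theta$-tight. By Lemma 2.2(b), every nonempty $S\subseteq U$ has $\phi(S)\le2\phi_U(S)+4\alpha\theta$. By Lemma 4.1, this is at most $16\alpha\theta$ for the sets of an early exit. It is at most $8\alpha\theta=t$ when a single set is returned. Each block is therefore nonempty and $t$-tight, and it is removed from $R$. This proves all but the last claim.

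Consider any test of the loop condition at which $f=\mu(O\setminus R)/\mu(O)$ is at most $1/12$. By Lemma 2.2(a) and (1),
$$\mu(O\cap U)\ge\mu(O\cap R)-\frac2t\,\partial(O\cap R)\ge\Big(1-3f-\frac1{4\alpha}\Big)\mu(O)\ge\frac{\mu(O)}2.$$
In particular $U\neq\emptyset$, so the loop continues. Also $\partial_U(O\cap U)\le\partial O$, so $\phi_U(O\cap U)\le2\theta$. By Lemma 4.1, the next block has weight at most $8\mu(O)$. Hence the algorithm keeps producing blocks of weight at most $8\mu(O)$ until $f>1/12$. $\square$

**Proof of Lemma 4.3.** Call a pair $(i,A)$ *admissible* if $\mu(A)\le8\mu(O_i)$ and the pair satisfies (i). By (2), the blocks with $\phi_A(O_i\cap A)>24\theta$ cover at most $\mu(O_i)/24$ of $O_i$. Lemma 4.2 then gives
$$\sum_{A:\ (i,A)\text{ admissible}}\mu(O_i\cap A)\ge\frac{\mu(O_i)}{24}.\tag{4}$$
On admissible pairs, define
$$x_{iA}=\min\Big\{1,\ \frac{M\mu(O_i\cap A)}{\mu(A)}\Big\}.$$
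The $O_i$ are disjoint, so $\sum_ix_{iA}\le M$.

We round $x$ in the manner of [3, 24], using two laminar families of sets of admissible pairs. The first contains, for each $A$, the set of pairs that involve $A$. The second contains all singletons and, for each $i$, all prefixes of the list of pairs $(i,A)$ sorted by decreasing $\mu(A)$. The incidence matrix of a union of two laminar families is totally unimodular [22]. So there is an integral vector $z$ with
$$\lfloor x(F)\rfloor\le z(F)\le\lceil x(F)\rceil$$
for every member $F$ of either family. Put $\mathcal A_i=\{A:z_{iA}=1\}$. Then (i) and (iii) hold.

To prove (ii), fix $i$. Suppose the pairs with $x_{iA}=1$ contribute at least $\mu(O_i)/48$ to (4). Then (ii) holds, because these pairs have $z_{iA}=1$. Otherwise the remaining pairs contribute that much, and
$$\sum_Ax_{iA}\,\mu(A)\ge\frac{M\mu(O_i)}{48}=9\mu(O_i).$$
Every prefix sum of $z_{iA}-x_{iA}$ is at least $-1$, and the weights $\mu(A)$ are nonincreasing and at most $8\mu(O_i)$. Summation by parts gives $\sum_A(z_{iA}-x_{iA})\mu(A)\ge-8\mu(O_i)$. Hence $\sum_{A\in\mathcal A_i}\mu(A)\ge\mu(O_i)$. $\square$

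**Proof of Lemma 4.4.** We claim that at the start of step $j$, the family $\mathcal B$ consists of $j$ disjoint nonempty sets that are $s_{j-1}$-tight in $A$. This holds for $j=1$, and the first move preserves it.

In the second move, the oracle guarantees $\mu(S)\le\frac34\mu(B)$. So $B\setminus S$ is nonempty and $\phi_B(B\setminus S)\le6\alpha\psi$. By Lemma 2.2(b) in $G[A]$, both $S$ and $B\setminus S$ have $\phi_A\le12\alpha\psi+s_{j-1}=s_j$. Their cores are thus nonempty and $s_j$-tight in $A$, which proves the claim. The conductance bound now follows from Fact A.1 in $G[A]$.

It remains to show that step $j$ makes a move whenever $A$ contains disjoint nonempty sets $X_1,\dots,X_{j+1}$ with $\phi_A\le\psi$. Let $L=A\setminus\bigcup\mathcal B$.

Suppose some $X_i$ has $\mu(X_i\cap L)\ge\mu(X_i)/2$. Then (1) in $G[A]$ gives $\phi_A(X_i\cap L)\le2\psi+s_{j-1}\le s_j$. By Lemma 2.2(a), the first move applies.

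Otherwise, $\mathcal B$ covers more than half of each $X_i$. By (2) in $G[A]$, each $X_i$ meets some $B\in\mathcal B$ with $\phi_B(X_i\cap B)\le2\psi$. Two of the $j+1$ indices choose the same $B$. The lighter of their two intersections has weight at most $\mu(B)/2$, so it is feasible for the oracle call on $B$. The second move is therefore available. $\square$

**Proof of Theorem 4.5.** If $G$ has at least $k$ components, all three objectives are zero, and grouping the components is optimal. Otherwise $\rho_k$ and $\hat\rho_k$ lie between $w_{\min}/\mu(V)$ and $w_{\rm tot}/\min_u\mu(u)$, where $w_{\min}$ is the least positive edge weight and $w_{\rm tot}$ is the total edge weight. We try the polynomially many powers of two that cover this range as values of $\theta$, and keep the best $k$-packing found.

Consider the run with $\rho_k\le\theta<2\rho_k$. An early exit suffices, by Lemma 4.2. Otherwise, apply Lemma 4.3 to an optimal packing. Let $q_A\le M$ be the number of families $\mathcal A_i$ that contain $A$. By Lemmas 4.3(i) and 4.4, the block $A$ is split into at least $q_A$ pieces. So the total number $N$ of pieces satisfies
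$$N\ge\sum_Aq_A=\sum_i|\mathcal A_i|\ge k.\tag{5}$$
Each block is $8\alpha\theta$-tight. By Lemmas 2.2(b) and 4.4, each piece has conductance at most $(576M^2+8)\alpha\theta$ in $G$. We return any $k$ pieces. $\square$

**Proof of Theorem 4.6.** Run Theorem 4.5 for each $2\le j\le k$, and take $\{V\}$ for $j=1$. A packing with at least $j$ sets contains a $j$-packing, so we may assume that the resulting maximum conductances $b_j$ are nondecreasing. They satisfy $b_j\le O(\alpha)\rho_j$. Theorem 2.3 and (3) give the claim about norms. The $\ell_1$ norm and Fact A.1 give the claim about $\mathrm{Ncut}_k$. $\square$

**Proof of Corollary 4.9.** Let $b$ be the largest conductance in the packing of Theorem 4.5, and replace each set by its $\mathrm{core}_b$. The sets remain nonempty and are now $b$-tight.

We may assume $\rho_{k+1}>0$, so that $b<\rho_{k+1}$. Splitting one set into nonempty $T$ and $T'$ gives a $(k+1)$-packing. Its largest conductance is at least $\rho_{k+1}$, so it is attained at $T$ or $T'$. By Lemma 2.2(b),
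$$\rho_{k+1}\le\frac{2w(T,T')}{\min\{\mu(T),\mu(T')\}}+b.$$
Now use $b\le\rho_{k+1}/2$. $\square$

## D Partitions with exactly $k$ parts

**Proof of Lemma 4.7.** Assume $R\neq\emptyset$. Steps 2 and 3 adapt the covering and sampling method of [2] to unequal budgets. Step 4 is the uncrossing of [25].

*Step 1: covering a constant fraction.* Given positive weights $\eta$ on $R$, we find sets $X_1,\dots,X_k\subseteq R$ with
$$\partial X_j\le42\beta_j\qquad\text{and}\qquad\sum_j\eta(X_j)\ge\eta(R)/8.\tag{6}$$

Fix $j$. For each value $H=2^{-i}\eta(R)\ge\eta(R)/(2k)$ with $i\ge0$, put $\kappa=8\beta_j/H$ and start with $X=\emptyset$. While $\eta(X)<H/4$, do the following:

- Let $\eta'$ equal $\eta$ on $R\setminus X$ and zero elsewhere.
- Let $U=\mathrm{core}_\kappa(R)$, computed with $\eta'$ in place of $\mu$.
- Call the oracle on $(U,\eta',\eta'/H)$ and add its answer $S$ to $X$. Abandon this $H$ if there is no answer.

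Each iteration adds a new vertex to $X$. Among $\emptyset$ and the resulting sets with $\partial X\le42\beta_j$, let $X_j$ be one of largest $\eta$-weight.

Suppose $\eta(Y_j)\ge\eta(R)/(2k)$, and consider the value with $H/2<\eta(Y_j)\le H$. Throughout the loop, $\eta'(Y_j)\ge H/4$. By Lemma 2.2(a),
$$\eta'(Y_j\cap U)\ge H/4-\beta_j/\kappa=H/8.$$
So $Y_j\cap U$ is feasible. Also $\partial_U(Y_j\cap U)\le\partial_RY_j\le\beta_j/\alpha$. The oracle therefore returns $S$ with $\partial_US\le\kappa\eta'(S)$ and $\eta'(S)\le3H/2$. Lemma 2.2(b) gives $\partial S\le3\kappa\eta'(S)$.

Summing over the iterations, the final set has $H/4\le\eta(X)\le7H/4$ and $\partial X\le3\kappa\eta(X)\le42\beta_j$. Hence $\eta(X_j)\ge\eta(Y_j)/4$. The indices with $\eta(Y_j)<\eta(R)/(2k)$ account for less than half of $\eta(R)$, which proves (6).

*Step 2: covering every vertex often.* Run Step 1 for $L=\lceil64k\ln(2n)\rceil$ rounds. In each round use $\eta(u)=(1-1/k)^{c(u)}$, where $c(u)$ counts the sets from earlier rounds that contain $u$.

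For $0\le m\le k$ we have $(1-1/k)^m\le1-m/(2k)$. By (6), each round therefore multiplies $\eta(R)$ by at most $1-1/(16k)$. Since $1-1/k\ge e^{-2/k}$, at the end
$$e^{-2c(u)/k}\le n\,e^{-L/(16k)}.$$
Thus $c(u)\ge L/32-(k/2)\ln n\ge L/64$ for every $u\in R$.

*Step 3: sampling.* Let $r=\lceil\ln(2k)\rceil$. Keep each of the $kL$ sets independently with probability $p=64r/L\le1$. Let $Z$ be the set of vertices of $R$ that lie in no kept set. Then $\Pr[u\in Z]\le e^{-r}\le1/(2k)$.

Let $u,v\in R$. If $u\in Z$ and $v\notin Z$, then some set containing $v$ but not $u$ was kept. Keeping such a set is independent of the event $u\in Z$. Summing over edges, and using $\partial R\le\sum_j\beta_j$, we get
$$\mathbb E\,\partial Z\le\frac1{2k}\Big(\partial R+p\sum_X\partial X\Big)\le\frac{1+64\cdot42\,r}{2k}\sum_j\beta_j=O(\log k)\max_j\beta_j,$$
where $X$ ranges over the $kL$ sets.

For each $j$, the number of kept sets with index $j$ has mean $64r$. By the Chernoff bound, it exceeds $128r$ with probability at most $e^{-64r/3}\le1/(4k)$. So with probability at least $1/2$, no index has more than $128r$ kept sets and $\partial Z$ is at most four times the bound above. We resample until this happens.

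Let $R_j$ be the union of the kept sets with index $j$, and add $Z$ to the set whose budget is largest. These sets cover $R$, and $\partial R_j\le O(\log k)\beta_j$.

*Step 4: uncrossing.* Cut functions satisfy
$$\partial(X\setminus Y)+\partial(Y\setminus X)\le\partial X+\partial Y.$$
So for any two sets, one of them can drop their intersection without increasing its boundary. Do this once for each pair $R_i,R_j$. The union is unchanged and the sets only shrink, so the result is the required partition. $\square$

**Proof of Theorem 4.8.** As in the proof of Theorem 4.5, we may assume $\hat\rho_k>0$. We try all guesses and keep the best partition found, cutting off the resampling in Lemma 4.7 after polynomially many attempts. Consider the guess with $\hat\rho_k\le\theta<2\hat\rho_k$, and let $O_1,\dots,O_k$ be an optimal partition.

Suppose ExactPack exits early. Keep the $k-1$ lightest of its $2k$ sets, and let the complement of their union be the last part. This part has the same boundary as that union and is at least as heavy. So all $k$ parts have conductance at most $16\alpha\theta$.

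Otherwise ExactPack returns $N\ge k$ pieces that partition $V\setminus R$. Merge the $N-k+1$ heaviest pieces into one set $Q_1$, and call the remaining pieces $Q_2,\dots,Q_k$. Each $Q_j$ has conductance $O(\alpha\theta)$.

We claim that there is a map $\sigma:[k]\to[k]$ with
$$\sum_{i:\ \sigma(i)=j}\mu(O_i)\le144M^2\mu(Q_j)\qquad\text{for all }j.\tag{7}$$
Take the families $\mathcal A_i$ of Lemma 4.3, and let $D(A)$ be the heaviest piece of the block $A$. Then $\mu(A)\le M\mu(D(A))$, so Lemma 4.3(ii) gives
$$\mu(O_i)\le48M\sum_{A\in\mathcal A_i}\mu(D(A)).$$

If $\mathcal A_i=\{A\}$, let $\sigma(i)$ be the index $j$ with $D(A)\subseteq Q_j$. By Lemma 4.3(iii), these indices contribute at most $48M^2\mu(Q_j)$ to the left side of (7).

If $|\mathcal A_i|\ge2$, let $\sigma(i)=1$. By (5), the number of blocks in these families is at most
$$2\sum_i(|\mathcal A_i|-1)\le2(N-k).$$
Since $Q_1$ contains the $N-k+1$ heaviest pieces, the pieces $D(A)$ of these blocks have total weight at most $2\mu(Q_1)$. By Lemma 4.3(iii), these indices contribute at most $96M^2\mu(Q_1)$. This proves (7).

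Put $Y_j=R\cap\bigcup_{\sigma(i)=j}O_i$ and $\beta_j=9\alpha\theta\cdot144M^2\mu(Q_j)$. The sets $Y_j$ partition $R$, because the $O_i$ partition $V$. By (1) and (7),
$$\partial Y_j\le(\theta+t)\sum_{\sigma(i)=j}\mu(O_i)\le\beta_j,\qquad\partial_RY_j\le\sum_{\sigma(i)=j}\partial O_i\le\beta_j/\alpha.$$
The algorithm can compute the budgets $\beta_j$, so Lemma 4.7 yields a partition $R_1,\dots,R_k$ of $R$. The sets $P_j=Q_j\cup R_j$ form a $k$-partition of $V$, and
$$\phi(P_j)\le\frac{\partial Q_j+\partial R_j}{\mu(Q_j)}=O(\alpha\log k)\,\hat\rho_k.\qquad\square$$
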